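\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\fat}{\mathsf{Fat}}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}

\def\qed{\hfill\vrule height8pt width3pt depth0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}{\noindent{\it Proof.} }{\qed\vskip0.05in}

\begin{document}

\title{Quasi-Analyticity and the Sample Complexity of\\ Classifier-Based Metric Learning}
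\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifier-based metric learning looks for a $D\times D$ matrix $M$ under which a hypothesis $h(Mx)$ predicts well. Verma and Branson showed that for Lipschitz hypotheses the matrix costs at most about $D^2$ extra samples, and that in special cases the cost is only linear in the intrinsic complexity $d=\|M\T M\|_F^2$. We determine exactly how smooth $h$ must be for the general bound to improve. Suppose that the $j$th derivatives of $h$ are bounded by a log-convex sequence $A_j$ that does not depend on $D$. If $\sum_j A_{j-1}/A_j$ converges, then a single known $h$ can force every algorithm to use $\Omega(\min\{e^{cd},Dd\})$ samples at a constant margin, which matches the worst Lipschitz function. If the sum diverges, which is the Denjoy--Carleman condition for quasi-analyticity, then at every fixed margin the cost is polynomial in $d$ and at most $D^{2-\Omega(1)}$. For classes of degree-$k$ polynomials with fat-shattering dimension $F$, we give matching lower and upper bounds of order $\min\{d^{k-1},DF,Dd+F\}$, provided that $F$ is not too small. Thus learning a metric can multiply the complexity of the base class by $D$, and linear dependence on $d$ ends at degree two.
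\end{abstract}

\section{Introduction}

A learned Mahalanobis metric is usually a preprocessing step: the observations are multiplied by a matrix and then handed to a classifier. In $D$ dimensions the matrix has $D^2$ entries, which is often far more than the number of labelled examples available. It is therefore important to know when one really has to pay for all of them.

\citet{VB} studied this question in two frameworks and obtained two different rates. When a metric is judged by the distances it produces, $O(D)$ samples suffice. When it is judged by a downstream Lipschitz classifier, their bound adds roughly $D^2$ to the complexity of the base hypothesis class. They also introduced the \emph{metric learning complexity} $d$ of a dataset, which is the value of $\|M\T M\|_F^2$ at the best metric. They proved bounds linear in $d$ for distances and for one particular base class, a family of two-layer networks.

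How far can the classifier-based results be improved? A squared distance is a quadratic function of the transformed data, while a Lipschitz function can be very rough. This suggests that smoothness separates the two rates, and one might expect each additional derivative to help a little.

Here we show that smoothness helps only beyond a sharp threshold. No finite number of derivatives lowers the dependence on $D$ or on $d$. Bounds on all the derivatives do not lower it either, as long as they allow a bump function (Lemmas \ref{lm:lip_ub} and \ref{lm:smooth_lb}). As soon as they exclude bump functions, the dependence on $D$ drops by a polynomial factor, and the dependence on $d$ drops from exponential to polynomial (Theorem \ref{thm:threshold}).

Beyond the threshold the problem reduces to polynomial hypotheses, which we study in detail. The metric for one fixed polynomial of degree $k$ costs at most about $D^{2-1/\lceil k/2\rceil}$ samples (Lemmas \ref{lm:tensor} and \ref{lm:poly_ub}). Learning the polynomial and the metric together, however, can cost much more than the sum of the two separate costs. We construct base classes whose complexity is multiplied by $D$ once the metric may vary (Lemma \ref{lm:poly_lb}), and this construction is optimal up to constants over a wide range of parameters (Corollary \ref{cor:tight}). In particular, the additive $D^2$ term cannot be reduced even for classes of cubic polynomials.

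\section{Preliminaries}

We use the classifier-based framework of \citet{VB}, rescaled so that observations lie in the Euclidean unit ball $\B_D\subset\R^D$, labels lie in $\{\pm1\}$, and hypotheses map $\B_D$ to $[-1,1]$. We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix, and the largest value of a multilinear form on unit vectors. The Euclidean norm of the entries of a matrix or a form is $\|\cdot\|_F$. A \emph{contraction} is a matrix of spectral norm at most one.

\medskip
\textbf{Metrics.} For an integer $1\le d\le D$ and a base hypothesis class $\Hc$, let
\begin{align*}
\M^d&:=\{M\in\R^{D\times D} \;|\; \|M\|=1,\ \|M\T M\|_F^2\le d\},\\
\Hc\circ\M^d&:=\{x\mapsto h(Mx)\;|\;h\in\Hc,\ M\in\M^d\}.
\end{align*}
The choice $d=D$ gives all metrics of unit spectral norm.

\medskip
\textbf{Sample complexity.} An algorithm learns a class $\Fc$ at margin $\gamma$ from $m$ samples if, for every distribution on $\B_D\times\{\pm1\}$, with probability at least $1-\delta$ it returns a function $\hat f$ with
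\[
\Prob[y\hat f(x)\le0]\;\le\;\inf_{f\in\Fc}\Prob[yf(x)<\gamma]+\epsilon .
\]
The class $\Fc$ \emph{$\gamma$-shatters} $x_1,\dots,x_n$ if there are levels $\rho_1,\dots,\rho_n$ such that, for each $s\in\{\pm1\}^n$, some $f\in\Fc$ has $s_i(f(x_i)-\rho_i)\ge\gamma$ for all $i$. The largest such $n$ is the fat-shattering dimension $\fat_\gamma(\Fc)$. We write $\fat^0_\gamma(\Fc)$ when all levels are required to be zero.

\begin{fact}\label{fact:ab}
\emph{\textbf{[\citet{AB}, Theorems 5.2, 10.1 and 12.8]}}
Let $0<\gamma<1$, $0<\epsilon,\delta<1/64$ and $V:=1+\fat_{\gamma/8}(\Fc)$. Every algorithm that learns $\Fc$ at margin $\gamma$ needs at least $\fat^0_\gamma(\Fc)/(320\epsilon^2)$ samples. Minimizing the empirical margin error over $\Fc$ succeeds with $O\big(\epsilon^{-2}(V\ln^2\frac{V}{\gamma\epsilon}+\ln\frac1\delta)\big)$ samples.
\end{fact}

The lower bound is the VC bound for the class of all binary functions on the shattered set. On that set some member of $\Fc$ attains the Bayes error with margin $\gamma$. Hence for $\Fc=\Hc\circ\M^d$ the hard distributions have metric learning complexity at most $d$. In view of Fact \ref{fact:ab}, we state upper bounds for $\fat_\gamma$ and lower bounds for $\fat_\gamma^0$. The margin is held fixed throughout, and our interest is in the growth with $D$ and $d$.

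\medskip
\textbf{Smoothness.} A \emph{profile} is a sequence $A=(A_j)_{j\ge0}$ of positive numbers with $A_0=1$ and $A_j/A_{j-1}$ non-decreasing. Let $\Cc_A$ be the set of infinitely differentiable $h$ on $\B_D$ whose directional derivatives satisfy
\[
|\partial_v^jh(z)|\le A_j\qquad\text{for all $j\ge0$, $z\in\B_D$ and unit vectors $v$.}
\]
The same profile is used in every dimension. It is \emph{quasi-analytic} if $\sum_{j\ge1}A_{j-1}/A_j=\infty$. Finally, $\Pc_k$ denotes the polynomials of degree at most $k$ that map $\B_D$ into $[-1,1]$.

\section{Learning a Metric for Lipschitz and Smooth Hypotheses}

We begin with what the Lipschitz condition alone provides. The next bound adapts arguments of \citet{VB} and \citet{MS} to the class $\M^d$, and serves as our benchmark. Here and below, $c_0\in(0,1)$ is an absolute constant.

\begin{lemma}\label{lm:lip_ub}
For all $\lambda\ge1$ and $0<\gamma<1$ there is a constant $C$ with the following property. If $\Hc$ is a class of $\lambda$-Lipschitz hypotheses and $F:=\fat_{c_0\gamma}(\Hc)$, then
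\[
\fat_\gamma(\Hc\circ\M^d)\le C\min\{e^{Cd},\;Dd+F\}.
\]
\end{lemma}

For $d=D$ this has the additive form of \citet[Lemma 3]{VB}. It turns out that one very smooth hypothesis, known to the learner in advance, is already this expensive.

\begin{lemma}\label{lm:smooth_lb}
There are absolute constants $c,d_0>0$ such that the following holds. For every profile $A$ that is not quasi-analytic there is a margin $\gamma_A>0$ such that, for all $d_0\le d\le D$, some $h\in\Cc_A$ satisfies
\[
\fat^0_{\gamma_A}(\{h\}\circ\M^d)\ge c\min\{e^{cd},\;Dd\}.
\]
\end{lemma}

In the construction, each of $d/2$ columns of $M$ stores a codeword that carries up to $\Omega(D)$ labels. An observation selects a column and names one of its labels, and $h$ decodes that label.

Taking $d=D$ shows that $\Omega(D^2/\epsilon^2)$ samples are necessary. Taking $D$ large shows that no bound polynomial in $d$ and $\ln D$ holds for general base classes. A nearly quadratic lower bound is also stated by \citet[Lemma 4]{VB}. Its proof starts from real-valued bi-Lipschitz hypotheses on $\R^D$, which exist only for $D=1$, so we do not rely on it.

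\section{Learning a Metric for Polynomial Hypotheses}

The decoder above is a sum of exponentially many bumps. We now show that a polynomial of bounded degree cannot do the same job, however its coefficients are chosen.

\subsection{Upper Bounds}

The main step is the following inequality, in which $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

\begin{lemma}\label{lm:tensor}
Let $T_1,\dots,T_n$ be symmetric $2\ell$-linear forms on $\R^D$, let $x_1,\dots,x_n\in\B_D$, and let $r\ge1$. Then
\[
\E\sup_{\|M\|\le1,\ \|M\|_F^2\le r}\ \sum_{i=1}^n\sigma_iT_i(Mx_i,\dots,Mx_i)
\le\Big(\ell\,2^{\ell+3}\;rD^{1-1/\ell}\ln(2D)\sum_{i=1}^n\|T_i\|^2\Big)^{1/2}.
\]
\end{lemma}

The proof represents each summand as a quadratic form in a high tensor power of $M$. The matrices of these forms can have large norm. They are small on tensor powers, though, and that is enough for matrix concentration. Passing from one polynomial to a class gives the following.

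\begin{lemma}\label{lm:poly_ub}
For all $k\ge2$ and $0<\gamma<1$ there is a constant $C$ with the following property. If $\Hc\subset\Pc_k$ and $F:=\fat_{c_0\gamma}(\Hc)$, then
\[
\fat_\gamma(\Hc\circ\M^d)\le C\min\Big\{d^{k-1},\;\;DF+dD^{1-1/\lceil k/2\rceil}\ln(2D),\;\;Dd+F\Big\}.
\]
\end{lemma}

For $k=2$ the first term is the linear rate of the distance-based framework. For a single polynomial we have $F=0$. An unrestricted metric then costs $O(D^{3/2}\ln D)$ in degrees three and four, $O(D^{5/3}\ln D)$ in degrees five and six, and so on.

\subsection{A Matching Lower Bound}

The product $DF$ in Lemma \ref{lm:poly_ub} may look like an artifact, since the general bound is additive in $F$. The next result shows that it is necessary, and that the other two terms of the minimum are necessary too.

\begin{lemma}\label{lm:poly_lb}
For every $k\ge2$ there is a margin $0<\gamma_k<1$ with the following property. For every $0<\tau<1$ there is $c=c(k,\tau)>0$ such that, for all integers $D\ge d\ge1/c$ and $F\ge1/c$, some finite class $\Hc\subset\Pc_k$ satisfies
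\[
\fat_\tau(\Hc)\le F\qquad\text{and}\qquad\fat^0_{\gamma_k}(\Hc\circ\M^d)\ge c\min\{d^{k-1},\;DF,\;Dd+F\}.
\]
If $D\ge d\,2^{d^{k-1}}$, then $\Hc$ can be taken to consist of a single polynomial.
\end{lemma}

Observe that the scale $\tau$ at which the base class is simple may be arbitrarily finer than the margin $\gamma_k$. We start from a rich family of polynomials and move each member to its own random subspace. No fixed set of points sees much of the resulting class, but a suitable metric moves any one member back. Combining the last two lemmas gives the exact order of growth.

\begin{corollary}\label{cor:tight}
Fix $k\ge2$ and $0<\gamma\le\gamma_k$. Let $d\le D$ and $F$ be sufficiently large integers with $F\ge dD^{-1/\lceil k/2\rceil}\ln(2D)$. Then
\[
\max_{\Hc\subset\Pc_k:\ \fat_{c_0\gamma}(\Hc)\le F}\ \fat_\gamma(\Hc\circ\M^d)\;=\;\Theta\big(\min\{d^{k-1},\;DF,\;Dd+F\}\big),
\]
and the same holds with $\fat^0_\gamma$ in place of $\fat_\gamma$. All constants depend only on $k$ and $\gamma$.
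\end{corollary}

Two special cases are worth noting. First, take $k=3$ and $d=F=D$. The base class alone has complexity $O(D)$, and the metric for any one of its members has complexity $O(D^{3/2}\ln D)$. Learning both has complexity $\Theta(D^2)$.

Second, take $F$ constant and $D\ge d^{k-1}$. Lemmas \ref{lm:poly_ub} and \ref{lm:poly_lb} then give $\Theta(d^{k-1})$. So the rates linear in $d$ of \citet[Lemmas 5 and 6]{VB} extend to all quadratic base classes, but fail for cubic classes of constant fat-shattering dimension.

\section{The Smoothness Threshold}

It remains to say which smooth hypotheses behave like polynomials. In a fixed dimension, every continuous function is close to a polynomial. What we need is a bound on the degree that holds in all dimensions at once.

\begin{lemma}\label{lm:approx}
Let $A$ be a quasi-analytic profile and let $\eta>0$. There is a degree $k=k(A,\eta)$ such that, for every $D$ and every $h\in\Cc_A$, some $p\in\Pc_k$ has $|h-p|\le\eta$ on $\B_D$.
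\end{lemma}

We can now state the threshold. Let
\[
\Phi_A(\gamma,d,D):=\max_{h\in\Cc_A}\fat_\gamma(\{h\}\circ\M^d)
\]
denote the worst-case cost of the metric alone.

\begin{theorem}\label{thm:threshold}
For every profile $A$ the following are equivalent.
\begin{enumerate}[(i)]
\item $A$ is quasi-analytic, that is, $\sum_jA_{j-1}/A_j=\infty$.
\item For every $0<\gamma<1$, we have $\Phi_A(\gamma,D,D)=o(D^2)$.
\item For every $0<\gamma<1$, we have $\sup_{D\ge d}\Phi_A(\gamma,d,D)\le e^{o(d)}$.
\item For every $0<\gamma<1$ there are $k$ and $C$ such that, for all $d\le D$,
\[
\Phi_A(\gamma,d,D)\le C\min\{d^{k-1},\;dD^{1-1/k}\}.
\]
\end{enumerate}
\end{theorem}

So any asymptotic gain, in either parameter, that holds at all margins brings a polynomial gain in $D$ and an exponential gain in $d$. For example, let $A_j=\prod_{i=1}^j i\ln^\alpha(i+2)$ with $\alpha\ge0$. These gains hold for $\alpha\le1$, which includes the analytic profile $A_j=j!$. For $\alpha>1$, and likewise for the Gevrey profiles $A_j=(j!)^{s}$ with $s>1$, the Lipschitz rates cannot be improved.

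The degree $k$ in (iv) must grow as the margin shrinks. Indeed, $\Cc_A$ contains a fixed positive multiple of $\Pc_k$ for every $k$, so the last part of Lemma \ref{lm:poly_lb} applies.

\section{Discussion and Conclusion}

Later work on the sample complexity of metric learning has mostly concerned distance comparisons. \citet{JMN} treat low-dimensional metrics, and \citet{PK} treat data of low intrinsic dimension. \citet{AAEFY} and \citet{ACLM} give optimal bounds for embeddings learned from triplets. These results do not cover a general classifier applied after the metric.

The closest results come from the study of vector-valued linear predictors. \citet{DG} construct a Lipschitz function that, composed with isometries, shatters a number of points linear in the output dimension. They ask whether one can reach the number of parameters, which Lemma \ref{lm:smooth_lb} does for square matrices. \citet{MS} show that for Lipschitz functions the size-independent sample complexity is exponential in the squared Frobenius norm. \citet{SK} obtain lower bounds nearly linear in the number of outputs for empirical risk minimization with convex losses. The idea of letting the matrix output both a code for the labels and an index is that of \citet{MS}, building on \citet{DG}. Our contribution on this side is to find exactly how smooth such a decoder can be. Smoothness was known to help for activations applied coordinate by coordinate \citep{VSS,MS}, whereas we assume no such structure.

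Lemma \ref{lm:tensor} also bears on tensor concentration. With $r=1$ and all $x_i$ equal to one unit vector, it bounds the type-2 constant of the Euclidean injective norm on symmetric tensors of even order $k$ by $O_k(D^{1/2-1/k}\sqrt{\ln 2D})$. The general bounds that we know of, due to \citet{BGJLR} and \citet{AA}, have exponent $1/2-1/(2k)$ in this case. The idea of halving the degree by passing to many copies of a state comes from the work of \citet{KdW} on locally decodable codes. The trace inequality that we use goes back to \citet{Ol} and \citet{Tr}.

The analytic ingredients are classical. \citet{Ca} showed how to recover a quasi-analytic function linearly from its Taylor coefficients, and Lemma \ref{lm:approx} applies this principle along rays. \citet{NS} showed that smoothness alone does not guarantee polynomial approximation on a Hilbert ball. The random subspaces in Lemma \ref{lm:poly_lb} are a Euclidean analogue of the subspace designs of \citet{GX}.

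Our bounds leave one range open, namely $F<dD^{-1/\lceil k/2\rceil}\ln(2D)$. In particular, for a single polynomial of degree $k\ge3$ and unrestricted metrics, we show that the worst-case exponent of $D$ is at most $2-1/\lceil k/2\rceil$, but we do not know whether it exceeds one. We have also made no attempt to optimize the dependence on the margin.

\appendix
\section{Appendix: Proofs}

For points $x_1,\dots,x_n$ that are clear from the context, let $\Rad(\Fc):=\E\sup_{f\in\Fc}\frac1n\sum_i\sigma_if(x_i)$. We use the following standard facts, in which all classes take values in $[-1,1]$.

\begin{enumerate}[(T1)]
\item If $\Fc$ $\gamma$-shatters the points, then $\Rad(\Fc)\ge\gamma$.
\item $\Rad(\Fc_1\cup\dots\cup\Fc_J)\le\max_j\Rad(\Fc_j)+\sqrt{2\ln(J)/n}$, by the bounded differences inequality.
\item There are absolute constants $c_1\le1$ and $C_1$ such that, for $0<\eta<1$ and on any $n$ points,
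\[
\Rad(\Hc)\le\eta+\sqrt{C_1\fat_{c_1\eta}(\Hc)\ln(2/\eta)/n}.
\]
This is the $L_2$ entropy bound of \citet[Theorem 1]{MV} combined with (T2). We set $c_0:=c_1/16$.
\item For $0<\eta\le1$, the unit ball of a $p$-dimensional normed space contains an $\eta$-net of size at most $(3/\eta)^p$.
\item A subset of $\{\pm1\}^N$ of size at least $2^{N-1}$ realizes every pattern on some $\lfloor N/2\rfloor$ coordinates (Sauer--Shelah).
\item Let $T$ be an array of independent entries, each either zero or uniform on $\{\pm r^{-1/2}\}$. Then $\Prob[\langle T,S\rangle>u\|S\|_F]\le e^{-ru^2/2}$ for every fixed array $S$ and every $u>0$ (Hoeffding).
\end{enumerate}

\subsection{Proof of Lemma \ref{lm:lip_ub}}\label{sec:pf_lip}

Constants in this proof depend on $\lambda$ and $\gamma$. Suppose that $\Hc\circ\M^d$ $\gamma$-shatters $x_1,\dots,x_n$. Put $\eta:=\gamma/16$ and $r:=\min\{D,\lceil d(\lambda/\eta)^4\rceil\}=O(d)$, and let $\Lc_r$ be the set of $D\times D$ contractions of rank at most $r$.

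The fourth powers of the singular values of $M\in\M^d$ sum to at most $d$, so at most $r$ singular values exceed $\eta/\lambda$. Thus $M$ is within $\eta/\lambda$ of $\Lc_r$ in spectral norm, and (T1) gives $\Rad(\Hc\circ\Lc_r)\ge15\eta$. Consequently, for any $Q\ge 0$,
\begin{equation}\label{eq:reduce}
\Rad(\Hc\circ\Lc_r)\le7\eta+\sqrt{Q/n}\quad\Longrightarrow\quad n\le Q/\eta^2 .
\end{equation}

Write each $M\in\Lc_r$ as $UV$, where $U\in\R^{D\times r}$ and $V\in\R^{r\times D}$ are contractions. By (T4), we can round both factors to $\eta/(2\lambda)$-nets, leaving $e^{O(Dr)}$ possible products. This changes each function by at most $\eta$. Applying (T3) to each product and then (T2), we get
\[
\Rad(\Hc\circ\Lc_r)\le2\eta+O\big(\sqrt{(F+Dr)/n}\big).
\]
So $n=O(Dd+F)$.

For the other bound, write $h(UVx)=g(Vx)$, where $g:\B_r\to[-1,1]$ is $\lambda$-Lipschitz. Group all such $g$ by the values of $\lfloor g/\eta\rfloor$ on an $(\eta/\lambda)$-net of $\B_r$, and keep one function from each group. There are $\exp(e^{O(r)})$ representatives, and every $g$ is uniformly within $3\eta$ of one of them. For a fixed $g$, the vector contraction inequality of \citet{Ma} gives, with independent signs $\sigma_{il}$,
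\[
\E\sup_V\sum_i\sigma_ig(Vx_i)\le\sqrt2\,\lambda\;\E\sup_V\sum_{l=1}^r\sum_i\sigma_{il}(Vx_i)_l\le\sqrt2\,\lambda r\sqrt n ,
\]
since each row of $V$ has norm at most one. By (T2), $\Rad(\Hc\circ\Lc_r)\le3\eta+\sqrt{e^{O(r)}/n}$. So $n\le e^{O(d)}$. \qed

\subsection{Proof of Lemma \ref{lm:smooth_lb}}

Let $r:=\lfloor d/2\rfloor$, $D':=D-r\ge r$ and $n:=\lfloor\min\{D'/16,\,e^{r/16}\}\rfloor$. We take $d_0$ large enough for the estimates below.

By (T6), two independent uniform vectors in $\{\pm p^{-1/2}\}^p$ have inner product above $1/2$ with probability at most $e^{-p/8}$. Otherwise they are at distance at least one. Since $\binom n2e^{-r/8}<1$, there are unit vectors $t_1,\dots,t_n\in\R^r$ at pairwise distance at least one.

Next, for each $j\in[r]$ and $b\in\{\pm1\}^n$, draw an independent uniform vector $u_{j,b}\in\{\pm D'^{-1/2}\}^{D'}$. These vectors are at pairwise distance at least one, except with probability at most
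\[
r^24^ne^{-D'/8}\le D'^2e^{-D'/30}\le1/4.
\]
For $s=(s_1,\dots,s_r)\in(\{\pm1\}^n)^r$, let $U_s$ be the $D'\times r$ matrix with columns $u_{j,s_j}$. Its norm is at most twice the maximum of $\langle y,U_sx\rangle$ over $1/4$-nets of the two unit balls. Hence (T4) and (T6) give $\Prob[\|U_s\|>8]\le12^{2D'}e^{-8D'}\le1/8$. By Markov's inequality, the set $\Sigma:=\{s:\|U_s\|\le8\}$ contains at least half of all $s$ with probability at least $3/4$. Fix vectors for which both events hold.

Write the input space as $\R^r\oplus\R^r\oplus\R^{D-2r}$ and the output space as $\R^{D'}\oplus\R^r$. For $s\in\Sigma$, $j\in[r]$ and $i\in[n]$, define
\[
M_s(a,t,w):=(U_sa/8,\;t),\qquad x_{j,i}:=(e_j,t_i,0)/\sqrt2 .
\]
Then $\|M_s\|=1$ and $M_s$ has rank at most $2r\le d$, so $M_s\in\M^d$. The points
\[
z_{j,b,i}:=(u_{j,b}/8,\;t_i)/\sqrt2
\]
lie in $\B_D$ and are at pairwise distance at least $1/12$. By Lemma \ref{lm:bump} below, some $h\in\Cc_A$ satisfies $h(z_{j,b,i})=\gamma_Ab_i$ for all $j,b,i$. Since $M_sx_{j,i}=z_{j,s_j,i}$, we have
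\[
h(M_sx_{j,i})=\gamma_A\,(s_j)_i\qquad\text{for all $s\in\Sigma$.}
\]
By (T5), some $\lfloor nr/2\rfloor$ of the points $x_{j,i}$ are $\gamma_A$-shattered at level zero. As $D'\ge D/2$, this number is at least $c\min\{e^{cd},Dd\}$. \qed

\begin{lemma}\label{lm:bump}
\emph{\textbf{[smooth interpolation in every dimension]}}
If $A$ is not quasi-analytic, there is $0<\gamma_A<1$ with the following property. For every $D$, every finite $Z\subset\B_D$ with pairwise distances at least $1/12$, and all signs $(y_z)_{z\in Z}$, some $h\in\Cc_A$ has $h(z)=\gamma_Ay_z$ on $Z$.
\end{lemma}
\begin{proof}
The numbers $a_j:=A_{j-1}/A_j$ are non-increasing and summable. Put $S:=\max\{1,\sum_ja_j\}$, so that $ja_j\le S$ for all $j$, and put $\alpha:=1/(4S)$.

We use the following construction \citep[Theorem 1.3.5]{Ho}. If $b_0\ge b_1\ge\cdots>0$ is summable, there is a smooth probability density supported in $[0,\sum_jb_j]$ whose $j$th derivative is bounded by $2^j/(b_0\cdots b_j)$. Take $b_j:=\min\{b_0,2a_j/\alpha\}$ for $j\ge1$. By dominated convergence we can choose $b_0$ so small that $\sum_jb_j\le25^{-2}$. Note that $b_j=2a_j/\alpha$ for all but finitely many $j$. After a translation, we therefore have a smooth $\psi$ supported in $[-25^{-2},25^{-2}]$ and a constant $C$ such that
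\[
0<\psi(0)<C\qquad\text{and}\qquad|\psi^{(j)}|\le C\alpha^jA_j\quad\text{for all $j\ge0$}.
\]

Let $\varphi(w):=\psi(\|w\|^2)$, which is supported in the ball of radius $1/25$. For $w$ in this ball and a unit vector $v$, we have $\|w+tv\|^2=\|w\|^2+\beta t+t^2$ with $|\beta|\le1$. Hence
\[
\partial_v^j\varphi(w)=\sum_{0\le i\le j/2}\binom{j-i}{i}\frac{j!}{(j-i)!}\;\beta^{j-2i}\,\psi^{(j-i)}(\|w\|^2).
\]
Now $\frac{j!}{(j-i)!}A_{j-i}=A_j\prod_{l=j-i+1}^jla_l\le A_jS^i$, and so
\[
|\partial_v^j\varphi(w)|\le CA_j\sum_{0\le i\le j/2}\binom{j-i}{i}S^i\alpha^{j-i}\le CA_j\,2^j(S\alpha)^{j/2}=CA_j .
\]
The translates $\varphi(\cdot-z)$, $z\in Z$, have disjoint supports. Thus $h:=C^{-1}\sum_zy_z\varphi(\cdot-z)$ lies in $\Cc_A$, and we may take $\gamma_A:=\psi(0)/C$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:tensor}}

Let $V$ be the Euclidean space $\R^{D\times D}\oplus\R$. To each $M$ in the supremum associate the unit vector
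\[
\psi:=\Big(M/\sqrt r,\ \sqrt{1-\|M\|_F^2/r}\Big)\in V .
\]
Define $J_i:V\to\R^D$ by $J_i(W,\xi):=Wx_i$. Then $\|J_i\|\le1$ and $J_i\psi=Mx_i/\sqrt r$. Let $H_i$ be the symmetric operator on $V^{\otimes\ell}$ given by
\[
\langle v_1\otimes\dots\otimes v_\ell,\;H_i(w_1\otimes\dots\otimes w_\ell)\rangle:=r^\ell\,T_i(J_iv_1,\dots,J_iv_\ell,J_iw_1,\dots,J_iw_\ell).
\]

Put $L:=\lceil rD^{1-1/\ell}\rceil$ and arrange the factors of $V^{\otimes\ell L}$ in $\ell$ groups of size $L$. For $a\in[L]^\ell$, let $H_{i,a}$ act as $H_i$ on the $\ell$ factors obtained by taking factor $a_g$ from each group $g$, and as the identity on the rest. Define
\[
O_i:=L^{-\ell}\sum_{a\in[L]^\ell}H_{i,a},\qquad\Psi:=\psi^{\otimes\ell L}.
\]
The symmetric operators $O_i$ do not depend on $M$, the vector $\Psi$ has unit length, and
\begin{equation}\label{eq:mean}
\langle\Psi,O_i\Psi\rangle=T_i(Mx_i,\dots,Mx_i).
\end{equation}

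We bound $\|O_i\Psi\|^2=L^{-2\ell}\sum_{a,b}\langle H_{i,a}\Psi,H_{i,b}\Psi\rangle$ in the same way as the second moment of a U-statistic. Fix $a,b$, and let $G:=\{g:a_g=b_g\}$ and $j:=|G|$. The vector $H_{i,a}\Psi$ equals $\phi:=H_i\psi^{\otimes\ell}$ on the factors chosen by $a$, and equals $\psi$ on every other factor. Therefore
\[
\langle H_{i,a}\Psi,H_{i,b}\Psi\rangle=\|\phi_G\|_F^2,
\]
where $\phi_G$ is obtained by contracting $\phi$ with $\psi$ in the slots outside $G$. As a $j$-linear form on $V$,
\[
\phi_G(v_1,\dots,v_j)=r^{j/2}\,T_i(J_iv_1,\dots,J_iv_j,Mx_i,\dots,Mx_i).
\]
For $j\ge1$, every $j$-linear form $T$ on a $p$-dimensional Euclidean space satisfies
\begin{equation}\label{eq:frob}
\|T\|_F^2=\sum_{c\in[p]^{j-1}}\|T(e_{c_1},\dots,e_{c_{j-1}},\cdot)\|^2\le p^{j-1}\|T\|^2 .
\end{equation}
Composing with the contraction $J_i$ does not increase $\|\cdot\|_F$, and $\|Mx_i\|\le1$. Hence $\|\phi_G\|_F^2\le r^jD^{j-1}\|T_i\|^2$ for $j\ge1$, while $\|\phi_\emptyset\|_F^2\le\|T_i\|^2$. At most a fraction $L^{-j}$ of the pairs $(a,b)$ give a particular set $G$ of size $j$. So
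\begin{equation}\label{eq:second}
\|O_i\Psi\|^2\le\|T_i\|^2\Big(1+\sum_{j=1}^\ell\binom\ell j\Big(\frac rL\Big)^jD^{j-1}\Big)\le2^\ell\|T_i\|^2,
\end{equation}
where the last step uses $(r/L)^jD^{j-1}\le D^{j/\ell-1}\le1$.

Finally, the logarithm of the dimension of $V^{\otimes\ell L}$ is $\ell L\ln(D^2+1)\le4\ell\,rD^{1-1/\ell}\ln(2D)$. The claim follows from Eqs.\ \eqref{eq:mean} and \eqref{eq:second} and Lemma \ref{lm:matrix}. \qed

\begin{lemma}\label{lm:matrix}
\emph{\textbf{[matrix concentration on a set of vectors]}}
Let $O_1,\dots,O_n$ be symmetric $p\times p$ matrices. Let $\mathcal S$ be a set of unit vectors such that $\sum_i\|O_i\Psi\|^2\le v$ for all $\Psi\in\mathcal S$. Then
\[
\E\sup_{\Psi\in\mathcal S}\sum_i\sigma_i\langle\Psi,O_i\Psi\rangle\le\sqrt{2v\ln p}.
\]
\end{lemma}
\begin{proof}
For $\theta>0$ let $X_i:=\theta\sigma_iO_i-\theta^2O_i^2/2$. Then $\E e^{X_i}=\cosh(\theta O_i)e^{-\theta^2O_i^2/2}\preceq I$. For independent symmetric random matrices, \citet[Lemma 3.4]{Tr} gives
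\[
\E\tr\exp\Big(\sum_iX_i\Big)\le\tr\exp\Big(\sum_i\log\E e^{X_i}\Big),
\]
and here the right side is at most $p$. By Jensen's inequality, $\E\lambda_{\max}(\sum_iX_i)\le\ln p$. Every $\Psi\in\mathcal S$ satisfies $\theta\sum_i\sigma_i\langle\Psi,O_i\Psi\rangle\le\lambda_{\max}(\sum_iX_i)+\theta^2v/2$. Take the supremum and the expectation, and optimize over $\theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:poly_ub}}

Constants in this proof depend on $k$ and $\gamma$. Write $h\in\Pc_k$ as $h(z)=\sum_{j=0}^kT_j(z,\dots,z)$ with symmetric $j$-linear forms $T_j$. For a unit vector $z$, the polynomial $t\mapsto h(tz)$ is bounded by one on $[-1,1]$, so its coefficients are $O(1)$. By polarization, $\|T_j\|=O(1)$. In particular $h$ is $O(1)$-Lipschitz, and the bound $O(Dd+F)$ follows from Lemma \ref{lm:lip_ub}. For the other two bounds we keep the notation of Section \ref{sec:pf_lip} and use Eq.\ \eqref{eq:reduce}.

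\medskip
\noindent\textbf{The first bound.} For $M\in\Lc_r$ and $j\ge1$, the form $T_j(M\cdot,\dots,M\cdot)$ has norm $O(1)$ and is supported on the row space of $M$. By Eq.\ \eqref{eq:frob}, its squared Frobenius norm is $O(r^{j-1})$. Also $\E\|\sum_i\sigma_ix_i^{\otimes j}\|_F\le\sqrt n$ for every $j\ge0$. The Cauchy--Schwarz inequality in each degree gives $\Rad(\Pc_k\circ\Lc_r)=O(\sqrt{r^{k-1}/n})$. So $n=O(d^{k-1})$.

\medskip
\noindent\textbf{The second bound.} Let $\ell:=\lceil k/2\rceil$ and fix $h$. The polynomial $(z,u)\mapsto2^\ell\sum_jT_j(z,\dots,z)u^{2\ell-j}$ on $\R^{D+1}$ is homogeneous of degree $2\ell$ and is $O(1)$ on the unit ball. Its symmetric form $T$ therefore has norm $O(1)$. With $\tilde x:=(x,1)/\sqrt2$ and $\tilde M:=\mathrm{diag}(M,1)$ we have
\[
h(Mx)=T(\tilde M\tilde x,\dots,\tilde M\tilde x).
\]
For $M\in\Lc_r$, the matrix $\tilde M$ is a contraction with $\|\tilde M\|_F^2\le r+1$. Lemma \ref{lm:tensor} now gives
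\[
\Rad(\{h\}\circ\Lc_r)=O\Big(\sqrt{rD^{1-1/\ell}\ln(2D)/n}\Big).
\]
Let $\Hc'$ be the class from Lemma \ref{lm:reps} below. For each pair $(h,M)$, apply that lemma to the points $z_i=Mx_i$. Together with (T2), this yields
\[
\Rad(\Hc\circ\Lc_r)\le7\eta+\Rad(\Hc'\circ\Lc_r)\le7\eta+O\Big(\sqrt{\big(DF+rD^{1-1/\ell}\ln(2D)\big)/n}\Big),
\]
and Eq.\ \eqref{eq:reduce} completes the proof. \qed

\begin{lemma}\label{lm:reps}
\emph{\textbf{[one cover for all samples]}}
Let $\Hc$ be a class of $\lambda$-Lipschitz hypotheses with $\lambda\ge1$, let $0<\eta<1$, and put $F:=\fat_{c_1\eta}(\Hc)$. There is $\Hc'\subset\Hc$ with $\ln|\Hc'|\le C(\lambda,\eta)DF$ such that, for all $h\in\Hc$, all $n$ and all $z_1,\dots,z_n\in\B_D$, some $h'\in\Hc'$ has $\frac1n\sum_i|h(z_i)-h'(z_i)|\le7\eta$.
\end{lemma}
\begin{proof}
If $F=0$, any two hypotheses differ by at most $2c_1\eta$ everywhere, so one of them suffices. Otherwise (T3) provides an integer $q=O_\eta(F)$ such that $\Rad(\Hc)\le2\eta$ on any $q$ points. Let $\mathcal N$ be an $(\eta/\lambda)$-net of $\B_D$ as in (T4). For each $q$-tuple from $\mathcal N$, group the hypotheses by the values of $\lfloor h/\eta\rfloor$ on the tuple, and put one member of each group into $\Hc'$. Then $|\Hc'|\le((3\lambda/\eta)^D\cdot4/\eta)^q$, as required.

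Given $h$ and $z_1,\dots,z_n$, draw $\zeta_1,\dots,\zeta_q$ independently and uniformly from the list $z_1,\dots,z_n$. Symmetrization and the contraction principle give
\[
\E\sup_{g\in\Hc}\Big[\frac1n\sum_i|h(z_i)-g(z_i)|-\frac1q\sum_l|h(\zeta_l)-g(\zeta_l)|\Big]\le4\eta .
\]
Fix a draw for which the supremum is at most $4\eta$. Round the $\zeta_l$ to $\mathcal N$, and let $h'$ represent the group of $h$ for the rounded tuple. Then $|h(\zeta_l)-h'(\zeta_l)|\le3\eta$ for every $l$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{lm:poly_lb}}

\noindent\textbf{Proof overview.} We first build polynomials that shatter $N$ points, yet are simple when restricted to any low-dimensional subspace. We then place them in random subspaces of $\R^D$. Any $n$ test points split into a low-dimensional part and a remainder of small spectral norm. The first property handles the low-dimensional part, and almost none of the subspaces see the remainder.

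We fix the constants in the following order:
\begin{gather*}
K:=4k\sqrt{\ln(6k)},\qquad\gamma_k:=\frac{k^{-k/2}}K,\qquad\eta:=\frac\tau{8k},\qquad\alpha:=\frac{\eta^2}{8(k+1)\ln(3/\eta)},\\
\beta:=\eta\sqrt\alpha,\qquad\theta:=\frac{\beta^2}{432},\qquad L:=\Big\lceil\frac{4\ln(9/\beta)}\theta\Big\rceil .
\end{gather*}
Then we set
\[
r:=\lfloor\theta d/k\rfloor,\qquad n:=\min\{F,r\},\qquad t:=\lceil\alpha n\rceil,\qquad N:=\min\{r^{k-1},\lfloor\theta Dn/2\rfloor\}.
\]
By taking $c$ small, we may assume that $n$, and hence $r$ and $D$, exceed any given constant depending on $k$ and $\tau$. In particular, $t\le2\alpha n$.

\medskip
\noindent\textbf{The polynomials.} Choose $I\subset[r]^{k-1}$ of size $N$, and draw independent uniform vectors $g_a\in\{\pm r^{-1/2}\}^r$ for $a\in I$. For $s\in\{\pm1\}^I$ and $z=(z^1,\dots,z^k)\in(\R^r)^k=\R^{kr}$, define
\[
p_s(z):=\sum_{a\in I}s_a\,z^1_{a_1}\cdots z^{k-1}_{a_{k-1}}\,\langle g_a,z^k\rangle=\langle T_s,z^{\otimes k}\rangle .
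\]
Here $T_s\in(\R^{kr})^{\otimes k}$ has one nonzero entry $s_a(g_a)_l$ for each $a\in I$ and $l\in[r]$. For each fixed $s$, it satisfies the assumption of (T6).

Using (T4), fix an $\eta$-net $\mathcal N$ of $\B_t$ and a spectral $\eta$-net $\mathcal W$ of the $kr\times t$ contractions. Call $s$ \emph{good} if $\|T_s\|\le K$ and
\begin{equation}\label{eq:good}
\sum_{i=1}^n\sigma_ip_s(Ww_i)\le\eta\sqrt n\,\Big\|\sum_{i=1}^n\sigma_iw_i^{\otimes k}\Big\|_F\quad\text{for all }\sigma\in\{\pm1\}^n,\ W\in\mathcal W,\ w_1,\dots,w_n\in\mathcal N .
\end{equation}
The norm $\|T_s\|$ is at most twice the maximum of $T_s$ over $k$-tuples from a $1/(2k)$-net of $\B_{kr}$. So
\[
\Prob[\|T_s\|>K]\le(6k)^{k^2r}e^{-rK^2/8}\le1/4.
\]
The left side of Eq.\ \eqref{eq:good} equals $\langle T_s,W^{\otimes k}\sum_i\sigma_iw_i^{\otimes k}\rangle$, and $W^{\otimes k}$ is a contraction. By (T6) and a union bound, Eq.\ \eqref{eq:good} fails with probability at most
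\[
2^n(3/\eta)^{krt+nt}e^{-\eta^2rn/2}\le2^ne^{-\eta^2rn/4}\le1/4,
\]
where we used $n\le r$, $t\le2\alpha n$ and the choice of $\alpha$. Each $s$ is thus good with probability at least $1/2$. Fix the vectors $g_a$ so that the set $\Sigma$ of good $s$ has size at least $2^{N-1}$. For $s\in\Sigma$, the polynomial $p_s/K$ is bounded by one and $k$-Lipschitz on $\B_{kr}$.

\medskip
\noindent\textbf{The subspaces.} We claim that there are matrices $U_s\in\R^{D\times kr}$, $s\in\Sigma$, with orthonormal columns such that, for every contraction $Q\in\R^{D\times n}$,
\begin{equation}\label{eq:design}
\|U_s\T Q\|_F\le\beta\sqrt n\qquad\text{for all but at most $L$ indices $s$.}
\end{equation}
Let each $U_s$ consist of the first $kr$ columns of an independent uniform element of $SO(D)$. Fix a contraction $Q$. The function $U\mapsto\|U\T Q\|_F$ is $1$-Lipschitz in the Frobenius norm, and its mean is at most $\sqrt{krn/D}\le\sqrt{\theta n}\le\beta\sqrt n/3$. A $1$-Lipschitz function on $SO(D)$ exceeds its mean by $u$ with probability at most $e^{-(D-2)u^2/24}$ \citep[Theorem 5.17]{Me}. As $D\ge4$, this gives
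\[
\Prob\big[\|U_s\T Q\|_F>2\beta\sqrt n/3\big]\le e^{-\theta Dn}.
\]
Take a spectral $(\beta/3)$-net of the $D\times n$ contractions. The probability that this event occurs for $L$ different indices at some point of the net is at most
\[
(9/\beta)^{Dn}\big(2^Ne^{-\theta Dn}\big)^L\le\exp\big(Dn\ln(9/\beta)-L\theta Dn/2\big)<1 .
\]
Moving $Q$ to the net changes $\|U_s\T Q\|_F$ by at most $\beta\sqrt n/3$, which proves the claim. Now define
\[
h_s(z):=p_s(U_s\T z)/K,\qquad\Hc:=\{h_s\;|\;s\in\Sigma\}\subset\Pc_k .
\]

\noindent\textbf{The base class is simple.} Let $z_1,\dots,z_n\in\B_D$ be the columns of a matrix $Z$. Let $V\in\R^{D\times t}$ hold its top $t$ left singular vectors, and let $Z':=Z-VV\T Z$ have columns $z_i'$. Then $\|Z'\|^2\le\|Z\|_F^2/t\le1/\alpha$. Apply Eq.\ \eqref{eq:design} with $Q=\sqrt\alpha Z'$. Apart from at most $L$ exceptional indices, every $s\in\Sigma$ satisfies
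\[
\frac1n\sum_i\|U_s\T z_i'\|\le\frac{\|U_s\T Z'\|_F}{\sqrt n}\le\frac\beta{\sqrt\alpha}=\eta .
\]
Round $V\T z_i$ to a point $w_i\in\mathcal N$, noting that $w_i$ does not depend on $s$. Round $U_s\T V$ to $W_s\in\mathcal W$. Then $\|U_s\T z_i-W_sw_i\|\le\|U_s\T z'_i\|+2\eta$. By Eq.\ \eqref{eq:good}, for every non-exceptional $s$ and every $\sigma$,
\begin{equation}\label{eq:simple}
\frac1n\sum_i\sigma_ih_s(z_i)\le3k\eta+\frac\eta{\sqrt n}\Big\|\sum_i\sigma_iw_i^{\otimes k}\Big\|_F .
\end{equation}
The right side is non-negative, and its mean over $\sigma$ is at most $(3k+1)\eta\le\tau/2$.

Suppose that $\Hc$ $\tau$-shatters $z_1,\dots,z_n$, with $h_{s(\sigma)}$ realizing the pattern $\sigma$. Then $\frac1n\sum_i\sigma_ih_{s(\sigma)}(z_i)$ has mean at least $\tau$ and never exceeds one. Distinct patterns need distinct hypotheses, so $s(\sigma)$ is exceptional for at most $L$ patterns. Eq.\ \eqref{eq:simple} then gives $\tau\le\tau/2+L2^{-n}$, which is false for large $n$. Hence $\fat_\tau(\Hc)<n\le F$.

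\medskip
\noindent\textbf{The composite class is rich.} Identify $\R^{kr}$ with the first $kr$ coordinates of $\R^D$, and let $M_s:=[\,U_s\;\;0\,]$. Then $\|M_s\|=1$ and $\|M_s\T M_s\|_F^2=kr\le d$. At the unit vectors $x_a:=(e_{a_1},\dots,e_{a_{k-1}},g_a)/\sqrt k$, for $a\in I$, we have
\[
h_s(M_sx_a)=p_s(x_a)/K=\gamma_ks_a .
\]
By (T5), $\fat^0_{\gamma_k}(\Hc\circ\M^d)\ge\lfloor N/2\rfloor=\Omega(\min\{d^{k-1},DF,Dd\})$. This proves the main claim when $F\le Dd$.

The choice of the polynomials and the last computation are valid for any $N\le r^{k-1}$ and any $U_s$ with orthonormal columns. When $F>Dd$, we take $N:=\min\{r^{k-1},F\}$ instead. Then $\fat_\tau(\Hc)\le\log_2|\Hc|\le F$, and $N=\Omega(\min\{d^{k-1},Dd+F\})$.

Finally, if $D\ge d\,2^{d^{k-1}}$, take $N:=r^{k-1}$ and choose the $U_s$ with mutually orthogonal ranges. The polynomial $h:=\sum_{s\in\Sigma}h_s$ satisfies $|h(z)|\le\sum_s\|U_s\T z\|^k\le1$ on $\B_D$, and $h(M_sx_a)=\gamma_ks_a$. So this single polynomial gives $\Omega(d^{k-1})$. \qed

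\subsection{Proof of Corollary \ref{cor:tight}}

Under the assumption on $F$, the middle term in Lemma \ref{lm:poly_ub} is at most $2DF$, which gives the upper bound. The lower bound is Lemma \ref{lm:poly_lb} with $\tau=c_0\gamma$, since $\fat_\gamma\ge\fat^0_\gamma\ge\fat^0_{\gamma_k}$. \qed

\subsection{Proof of Lemma \ref{lm:approx}}

Let $\mathcal X$ be the space of smooth $f$ on $[-1,1]$ with $\|f\|_A:=\sup_{j,t}|f^{(j)}(t)|/A_j<\infty$. Let $\mathcal X_k$ be the subspace on which $f(0)=\dots=f^{(k)}(0)=0$. We claim that for some $k$ the functional $f\mapsto f(1)$ has norm at most $\eta/2$ on $\mathcal X_k$.

If not, there are $f_k\in\mathcal X_k$ with $\|f_k\|_A\le1$ and $|f_k(1)|>\eta/2$ for all $k$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges uniformly together with each of its derivatives. The limit $f$ has $\|f\|_A\le1$ and $f(1)\ne0$, and all its derivatives vanish at zero. For a quasi-analytic profile, the Denjoy--Carleman theorem \citep[Theorem 1.3.8]{Ho} says that a function in $\mathcal X$ whose derivatives all vanish at a point is identically zero. This contradiction proves the claim.

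By the Hahn--Banach theorem, the restricted functional extends to a functional $\Lambda$ on $\mathcal X$ of norm at most $\eta/2$. The difference $f(1)-\Lambda(f)$ vanishes on $\mathcal X_k$, so it is a linear combination of $f(0),\dots,f^{(k)}(0)$. Hence there are numbers $\omega_0,\dots,\omega_k$, depending only on $A$ and $\eta$, such that
\[
\Big|f(1)-\sum_{j=0}^k\omega_jf^{(j)}(0)\Big|\le\frac\eta2\,\|f\|_A\qquad\text{for all }f\in\mathcal X .
\]
Given $h\in\Cc_A$ and $z\in\B_D$, apply this to $f_z(t):=h(tz)$, which has $\|f_z\|_A\le1$. Each $f_z^{(j)}(0)$ is a homogeneous polynomial of degree $j$ in $z$. So $q(z):=\sum_j\omega_jf_z^{(j)}(0)$ is a polynomial of degree at most $k$ within $\eta/2$ of $h$ on $\B_D$. Then $p:=q/(1+\eta/2)$ lies in $\Pc_k$ and is within $\eta$ of $h$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

Assume (i) and fix $\gamma$. Lemma \ref{lm:approx} gives $k\ge2$ such that every $h\in\Cc_A$ is within $\gamma/2$ of some $p\in\Pc_k$. Hence
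\[
\fat_\gamma(\{h\}\circ\M^d)\le\fat_{\gamma/2}(\{p\}\circ\M^d).
\]
Apply Lemma \ref{lm:poly_ub} with $F=0$. Since $\lceil k/2\rceil<k$, we have $D^{1-1/\lceil k/2\rceil}\ln(2D)=O(D^{1-1/k})$, and (iv) follows.

Clearly (iv) implies (ii) and (iii). If (i) fails, Lemma \ref{lm:smooth_lb} gives $\Phi_A(\gamma_A,D,D)\ge cD^2$ for large $D$, and $\sup_D\Phi_A(\gamma_A,d,D)\ge ce^{cd}$ for large $d$. So (ii) and (iii) both fail. \qed

\end{document}
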